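\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bL}{\mathbf{L}}
\newcommand{\LI}{\mathbf{L}^{I}}
\newcommand{\LE}{\mathbf{L}^{E}}
\newcommand{\LA}{\widetilde{\mathbf{L}}^{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Convergence Rates of Consensus over Cluster Networks:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average consensus on a network made of well connected
clusters joined by few links. Dutta, Boker and Doan stated that a
composite Lyapunov function of the fast and slow variables decays
exponentially, at a rate set by the aggregate graph and the largest
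cluster. We derive this rate by one short computation that needs no
equations for the fast and slow variables. For clusters of equal size
we obtain their theorem exactly as stated. For unequal sizes the stated
inequality is false in general, and we give a counterexample for every
possible ratio $\kappa>1$ of the largest size to the smallest. Our
computation proves two corrected forms, with the original hypotheses
and rate: one weights the clusters by their sizes, and the other
multiplies the original bound by $\kappa$. This factor is optimal up to
an absolute constant.
\end{abstract}

\section{Introduction}
When a network consists of dense clusters with few links between them,
averaging proceeds in two stages. Each cluster soon agrees internally,
and the cluster averages then drift together. Chow and Kokotovi\'c
\cite{CK} described this separation by singular perturbations, and
B{\i}y{\i}k and Arcak \cite{BA} extended the description to nonlinear
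networks. Yi et al.\ \cite{Yi} expanded the spectral gap for weak
external links, with a leading term given by the aggregate Laplacian
normalized by the cluster sizes. For Markov chains, the decomposition
theorems of \cite{MR,JSTV} bound the spectral gap using the gaps of the
blocks and of an aggregate chain.

The work closest to ours is that of Dutta, Boker and Doan \cite{DBD}.
Their Theorem~1, restated as \eqref{eq:claim} below, is a decay
estimate with prefactor one for a composite Lyapunov function. A
spectral gap alone does not give such an estimate, since changing norms
introduces a prefactor. Their argument derives equations for the fast,
slow and inter-area variables, estimates two Lyapunov functions
separately, and balances the results. A related analysis of
decentralized gradient methods appears in \cite{DMD}.

\textbf{Main contributions}. We give a short proof of the rate in
\cite{DBD} for all networks satisfying the hypotheses there
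(Theorem~\ref{thm:main}). For equal cluster sizes it yields the printed
inequality. We do not prove the printed inequality for arbitrary sizes,
because it is false (Section~\ref{sec:examples}). In that case the same
proof yields it with size weights, or with a prefactor whose order is
optimal. A separate supplement (Proposition~\ref{prop:extra}) recovers
the printed inequality whenever two matrix inequalities used in
\cite{DBD} are valid.

\textbf{Technical Approach}. Up to scaling, the size-weighted Lyapunov
function is a convex combination of the total variance and the variance
of the cluster averages. In this form its derivative has only two
terms. One is a Laplacian quadratic form, and the polarization identity
handles the other.

\textbf{Novelty}. The variables, the parameter $\epsilon$ and the
target rate come from \cite{DBD}. Splitting a variance into parts
within and between blocks is classical and underlies \cite{JSTV}. It is
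also known that nonsymmetric consensus dynamics dissipate a weighted
variance but need not dissipate the unweighted one; see \cite{BST}. We
add the rewriting just described, which makes Lemmas~2--5 of \cite{DBD}
unnecessary, along with the corrected statement and the
counterexamples.

\section{Problem Formulation}
Let $G$ be a simple undirected graph on $N$ nodes. Its Laplacian $\bL$
is the symmetric matrix with $x^T\bL x=\sum_{\{i,j\}}(x_i-x_j)^2$,
summed over the edges. The consensus method is
\begin{equation}\label{eq:dyn}
\dot x=-\bL x .
\end{equation}
It conserves the mean $\bar c=\frac1N\sum_i x_i$. Subtracting a
constant from all states changes none of the Lyapunov functions below,
so we take $\bar c=0$ in Sections~\ref{sec:model} and~\ref{sec:main}
and in the Appendix. We write $\|\cdot\|$ for the Euclidean and
spectral norms and $\sigma_2(\cdot)$ for the second smallest
eigenvalue.

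\section{Modeling of the Cluster Network Dynamics}\label{sec:model}
This section recalls the model of \cite{DBD} and collects the
elementary bounds that we need.

\subsection{Consensus Dynamics}
The nodes are partitioned into $r\ge2$ clusters $C_\alpha$ of sizes
$N_\alpha\ge2$. The smallest and largest sizes are $N_{\min}$ and
$N_{\max}$. Separating internal from external edges gives
$\bL=\LI+\LE$, where $\LI=\operatorname{diag}(\bL_1,\dots,\bL_r)$ and
$\bL_\alpha$ is the Laplacian of $C_\alpha$. Let
$\bU\in\mathbb R^{N\times r}$ have the indicator vectors of the
clusters as columns, and let $\bP=\operatorname{diag}(N_1,\dots,N_r)$.
Note that $\LI\bU=0$.

The \emph{aggregate graph} is obtained by contracting each cluster to a
point and keeping all external edges, with multiplicity. Its Laplacian
is $\LA=\bU^T\LE\bU$, since both sides have the same quadratic form.
We set
\begin{align*}
\sigma&=\sigma_2(\LA), & \Lambda&=\|\LA\|,\\
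\sigma_2^I&=\min_\alpha\sigma_2(\bL_\alpha), &
\kappa&=N_{\max}/N_{\min}.
\end{align*}

\begin{assump}\label{as:conn}
Every cluster is connected, and so is the aggregate graph.
\end{assump}
In particular, $0<\sigma\le\Lambda$.

\subsection{Fast and slow variables within clusters}
The slow variable $y=\bP^{-1}\bU^Tx$ lists the cluster averages. With
$\bar y=\frac1r\sum_\alpha y_\alpha$, put
\[
u=\bU y,\qquad e_x=x-u,\qquad e_y=y-\bar y\one .
\]
Here $e_x$ is the fast variable and $e_y$ is the inter-area variable.
The vector $u$ is the orthogonal projection of $x$ onto the vectors
that are constant on clusters, so $\|x\|^2=\|u\|^2+\|e_x\|^2$.

\begin{lem}\label{lem:bounds}
The following bounds hold:
\begin{gather}
x^T\bL x\ge e_x^T\LI e_x\ge\sigma_2^I\|e_x\|^2,\label{eq:int}\\
u^T\LE u=e_y^T\LA e_y\ge\sigma\|e_y\|^2,\label{eq:agg}\\
e_x^T\LE e_x\le2\Lambda\|e_x\|^2,\label{eq:ext}\\
N_{\min}\|e_y\|^2\le\|u\|^2\le N_{\max}\|e_y\|^2.\label{eq:norms}
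\end{gather}
\end{lem}
\begin{proof}
We have $x^T\bL x\ge x^T\LI x=e_x^T\LI e_x$, and $e_x$ sums to zero on
each cluster. This gives \eqref{eq:int}. Likewise, $\LA\one=0$ and
$e_y\perp\one$ give \eqref{eq:agg}. For \eqref{eq:ext}, apply
$(a-b)^2\le2a^2+2b^2$ on each external edge; a node of $C_\alpha$ meets
at most $\LA_{\alpha\alpha}\le\Lambda$ such edges. Finally,
$\sum_\alpha N_\alpha y_\alpha=0$ implies
$\|u\|^2=\min_c\sum_\alpha N_\alpha(y_\alpha-c)^2$. Comparing with
$\|e_y\|^2=\min_c\sum_\alpha(y_\alpha-c)^2$ gives \eqref{eq:norms}.
\end{proof}

\section{Main results}\label{sec:main}
The composite Lyapunov function of \cite{DBD} is
\[
V=\frac12\|e_y\|^2+\frac\epsilon2\|e_x\|^2,\qquad
\epsilon=\frac{\sigma}{2N_{\max}\Lambda}.
\]
Its size-weighted version, with the same $\epsilon$, is
\[
V_w=\frac12\sum_\alpha\frac{N_\alpha}{N_{\max}}(y_\alpha-\bar c)^2
+\frac\epsilon2\|e_x\|^2 .
\]
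The sum equals $\|u\|^2/N_{\max}$, so \eqref{eq:norms} gives
\begin{equation}\label{eq:compare}
V_w\le V\le\kappa V_w .
\end{equation}
Thus $V_w=V$ for clusters of equal size. We abbreviate
\[
\delta=N_{\max}\epsilon=\frac{\sigma}{2\Lambda}\le\frac12,\qquad
\rho=\frac{(1-\delta)\sigma}{N_{\max}},
\]
and note that $\sigma/(2N_{\max})\le\rho\le\Lambda$.

\begin{assump}\label{as:sep}
We have $\sigma_2^I\ge2\kappa\Lambda^2/\sigma$, or equivalently
$\delta\sigma_2^I\ge\kappa\Lambda$.
\end{assump}

\begin{remark}
These are the two assumptions of \cite{DBD}.\footnote{In \cite{DBD} the
external graph is required to be connected. As the examples there show,
this does not mean that it reaches every node. That reading would give
$\Lambda\ge N_{\max}\ge\sigma_2^I$, contradicting
Assumption~\ref{as:sep}. In our counterexamples the external edges form
a connected graph on their endpoints.} Theorem~1 there asserts that
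they imply
\begin{equation}\label{eq:claim}
V(t)\le e^{-\frac{\sigma}{2N_{\max}}t}\,V(0),\qquad t\ge0 .
\end{equation}
\end{remark}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:conn} and~\ref{as:sep}, every solution of
\eqref{eq:dyn} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:main}
V_w(t)\le e^{-\rho t}V_w(0),\qquad V(t)\le\kappa e^{-\rho t}V(0).
\end{equation}
In particular, \eqref{eq:claim} holds when the clusters have equal
size.
\end{thm}

\begin{remark}
The rate $\rho$ is at least the rate in \eqref{eq:claim}, and is larger
unless $\sigma=\Lambda$. The proof uses Assumption~\ref{as:sep} only in
the weaker form $\delta\sigma_2^I\ge\Lambda$.
\end{remark}

\begin{proof}
By orthogonality,
\[
2N_{\max}V_w=\|u\|^2+\delta\|e_x\|^2=(1-\delta)\|u\|^2+\delta\|x\|^2 .
\]
We differentiate the last expression. Since $u\perp\dot e_x$ and
$\LI u=0$, we have $u^T\dot u=u^T\dot x=-u^T\LE x$. Expanding $e_x=x-u$
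and using \eqref{eq:agg}--\eqref{eq:norms},
\begin{align*}
2u^T\LE x&=u^T\LE u+x^T\LE x-e_x^T\LE e_x\\
&\ge\frac{\sigma}{N_{\max}}\|u\|^2-2\Lambda\|e_x\|^2 .
\end{align*}
Also $\delta\,x^T\bL x\ge\Lambda\|e_x\|^2$ by \eqref{eq:int} and
Assumption~\ref{as:sep}. Hence
\begin{align*}
-N_{\max}\dot V_w&=(1-\delta)\,u^T\LE x+\delta\,x^T\bL x\\
&\ge\frac\rho2\|u\|^2+\delta\Lambda\|e_x\|^2\;\ge\;\rho N_{\max}V_w .
\end{align*}
So $e^{\rho t}V_w(t)$ is nonincreasing, which is the first bound in
\eqref{eq:main}. The second follows from \eqref{eq:compare}.
\end{proof}

The rest of the paper examines when the factor $\kappa$ can be removed.
Write $\bQ=N_{\max}\bP^{-1}$. The argument in \cite{DBD} uses, for all
$z\perp\one$, the inequalities
\begin{equation}\label{eq:H}
\begin{aligned}
z^T\LA z&\le z^T\bQ\LA z,\\
z^T\bQ\LA\bQ z&\le\kappa\,z^T\bQ\LA z .
\end{aligned}
\end{equation}
They occur in the proofs of its Theorem~1 and Lemma~4, respectively,
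and are inferred from $\mathbf I\preceq\bQ\preceq\kappa\mathbf I$. This
inference is invalid, because $\bQ$ and $\LA$ need not commute. On
networks where \eqref{eq:H} does hold, so does the printed conclusion.
The proof is in the Appendix.

\begin{prop}\label{prop:extra}
Under Assumptions~\ref{as:conn} and~\ref{as:sep}, if \eqref{eq:H} holds
for all $z\perp\one$, then $V(t)\le e^{-\rho t}V(0)$ for all $t\ge0$.
Condition \eqref{eq:H} holds whenever $\sigma=\Lambda$, for instance
when $r=2$ or when all pairs of clusters share the same number of
links.
\end{prop}

\begin{remark}
Under the two assumptions, \eqref{eq:claim} therefore always holds for
large $t$: use \eqref{eq:main} if $\sigma<\Lambda$, and
Proposition~\ref{prop:extra} if $\sigma=\Lambda$. Its failure is a
transient effect.
\end{remark}

\section{Counterexamples}\label{sec:examples}
We now show that \eqref{eq:claim} can fail, and by how much. In each
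example the clusters are complete graphs, so $\sigma_2^I=N_{\min}$.
Each cluster has one \emph{gateway} node that carries all its external
edges. The initial state is constant on clusters. Then $e_x(0)=0$ and
$\dot y(0)=-\bP^{-1}\LA y(0)$, so
\begin{equation}\label{eq:Vdot0}
\dot V(0)=-e_y(0)^T\bP^{-1}\LA e_y(0).
\end{equation}
A positive value contradicts \eqref{eq:claim}.

\subsection{Small Network}
Join three clusters of sizes $600$, $18000$, $18000$ in a path, in this
order. Then $\sigma=1$, $\Lambda=3$ and $\kappa=30$.
Assumption~\ref{as:sep} reads $600\ge540$, so both assumptions hold.
Take $y(0)=e_y(0)=(1,2,-3)^T$. Then $\LA e_y(0)=(-1,6,-5)^T$, and
\[
\dot V(0)=\frac1{600}-\frac{12+15}{18000}=\frac1{6000}>0 .
\]

\subsection{Large Network}
With more clusters, an arbitrarily small imbalance is enough, and a
large imbalance produces growth of order $\kappa$.

\begin{prop}\label{prop:counter}
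Among networks satisfying Assumptions~\ref{as:conn} and~\ref{as:sep}
with $N_{\max}/N_{\min}=\kappa$, there is
\begin{enumerate}
\item for each rational $\kappa>1$, one having a solution with
$\dot V(0)>0$;
\item for each integer $\kappa\ge2$, one having a solution with
$V(t)>\frac{\kappa}{16}V(0)$ for some $t>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Take two hub clusters of size $\kappa m$, joined by one edge. Attach
$k$ leaf clusters of size $m$ to each hub, by one edge each. The matrix
$\LA$ depends only on $k$, while $\sigma_2^I=m$. So both assumptions
hold for all large $m$ with $\kappa m$ an integer. Start with the value
$h(0)$ on one hub, $\ell(0)$ on its leaves, and the opposite values on
the other side. By symmetry the cluster averages remain of the form
$\pm h,\pm\ell$, and $\bar y=\bar c=0$.

1) Formula \eqref{eq:Vdot0} gives, at $t=0$,
\[
\dot V=\frac{2}{\kappa m}\big[k(h-\ell)(\kappa\ell-h)-2h^2\big].
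\]
For $h(0)=\kappa+1$ and $\ell(0)=2$, the bracket equals
$k(\kappa-1)^2-2(\kappa+1)^2$. This is positive for large $k$.

2) Fix $k=\kappa$, $h(0)=1$ and $\ell(0)=0$, so that $V(0)=1$. The
energy $x^T\bL x$ starts at $2\kappa+4$ and has derivative
$-2\|\bL x\|^2\le0$. By \eqref{eq:int}, $m\|e_x\|^2\le2\kappa+4$ at all
times. Each gateway is therefore within $O(m^{-1/2})$ of its cluster
average, uniformly in time. Summing \eqref{eq:dyn} over a cluster and
using the time variable $s=t/m$, we get
\begin{align*}
dh/ds&=-(1+2/\kappa)h+\ell+O(m^{-1/2}),\\
d\ell/ds&=h-\ell+O(m^{-1/2}).
\end{align*}
By variation of constants, as $m\to\infty$ the pair $(h,\ell)$
converges at each $s$ to the solution $(h_*,\ell_*)$ of the system
without error terms. That solution is nonnegative, because the initial
values and off-diagonal coefficients are. Thus $dh_*/ds\ge-2h_*$, so
$h_*(s)\ge e^{-2s}$ and
\[
\ell_*(s)=\int_0^se^{\tau-s}h_*(\tau)\,d\tau\ge e^{-s}-e^{-2s}.
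\]
Both are at least $1/4$ at $s=\ln2$. Since $V\ge h^2+\kappa\ell^2$, we
obtain $\liminf_{m\to\infty}V(m\ln2)\ge(\kappa+1)/16$.
\end{proof}

The second part shows that the prefactor $\kappa$ in \eqref{eq:main}
cannot be replaced by $\kappa/16$, even with a slower rate. Since
$\bar y=\bar c$ in these networks, centering $y$ at $\bar c$ without
weights, as in \cite{DMD}, does not repair \eqref{eq:claim} either.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:extra}}
\begin{proof}
The two cross-term estimates below correspond to Lemmas~4 and~5 of
\cite{DBD}; we derive them directly. Put $w=\bU\bQ e_y$ and
$q=w^T\LE u=e_y^T\bQ\LA e_y$. By \eqref{eq:agg} and \eqref{eq:H},
\[
\sigma\|e_y\|^2\le u^T\LE u\le q,\qquad w^T\LE w\le\kappa q .
\]
Expanding $(w+\kappa e_x)^T\LE(w+\kappa e_x)\ge0$ and
$(x-e_x)^T\LE(x-e_x)\le q$ gives, respectively,
\begin{align*}
2w^T\LE x&\ge q-\kappa\,e_x^T\LE e_x,\\
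2e_x^T\LE x&\ge e_x^T\LE e_x-q .
\end{align*}
Since $e_y$ and $e_x$ are orthogonal projections of $y$ and $x$, we
have $\dot V=e_y^T\dot y+\epsilon\,e_x^T\dot x$. Using \eqref{eq:int},
\eqref{eq:ext} and $\delta\sigma_2^I\ge\kappa\Lambda$, we obtain
\begin{align*}
-N_{\max}\dot V&=w^T\LE x+\delta\,e_x^T\LE x+\delta\,e_x^T\LI e_x\\
&\ge\tfrac{1-\delta}2\,q-\tfrac{\kappa-\delta}2\,e_x^T\LE e_x
+\kappa\Lambda\|e_x\|^2\\
&\ge\tfrac{1-\delta}2\,\sigma\|e_y\|^2+\delta\Lambda\|e_x\|^2
\ge\rho N_{\max}V .
\end{align*}
This proves the decay. If $\sigma=\Lambda$, then
$\LA=\sigma(\mathbf I-\frac1r\one\one^T)$. For $z\perp\one$ it follows
that $z^T\bQ\LA z=\sigma z^T\bQ z\ge z^T\LA z$ and
$z^T\bQ\LA\bQ z\le\sigma z^T\bQ^2z\le\kappa\sigma z^T\bQ z$, which is
\eqref{eq:H}.
\end{proof}

\end{document}
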